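# Approximating the efficient values of nonconvex problems with many objectives by few scalarizations

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the scalar problems needed to approximate the efficient values of a nonconvex problem with $n$ positive objectives of known range. Any nondecreasing upper semicontinuous scalarizing function is allowed, and a global solver returns one optimal solution per call. Let $P$ be the least number of solutions that dominate all feasible values up to a factor $\rho$. We give a randomized method that reaches any prescribed factor larger than $\rho$ with $O(Pn\log M)$ calls in expectation, where $M$ is the number of grid levels per objective. For factors below $\rho^2$ this is optimal in the worst case, up to logarithmic factors. For each $\gamma>0$, a second method reaches a factor $\rho^s$, with $s$ depending only on $\gamma$, in $O(P(nM)^\gamma)$ expected calls. For no fixed $s$ can $\gamma$ be zero. If only quasiconcave scalarizing functions are allowed, the factor $5/4$ can require exponentially many calls in $n$, even when $P\le n/2+1$.

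**Keywords** Nonconvex multiobjective problem · Scalarization · Free disposal polyhedron · Approximate Pareto set · Oracle complexity

**AMS Subject Classification** 90C29 · 90C26 · 90C60

## 1 Introduction

For $y,y'\in\mathbb R^n$ we write $y\leqq y'$ if $y'-y\in\mathbb R^n_+$, and we then say that $y'$ is above $y$. The componentwise maximum is denoted by $y\vee y'$. The free disposal hull of $A\subseteq\mathbb R^n_+$ is $A^\diamond=(A-\mathbb R^n_+)\cap\mathbb R^n_+$. It is a free disposal polyhedron when $A$ is finite. We study the problem

$$\text{Max } f(x)\quad\text{subject to } x\in X, \tag{VP}$$

where $X$ is nonempty and compact, $f$ is continuous, and $f(X)\subseteq[1,\Theta]^n$ for a known $\Theta>1$. Nothing is assumed convex, and $X$ may be discrete. A solution $x$ is efficient if no other value in $f(X)$ is above $f(x)$.

A finite set $E\subseteq X$ is an *$r$-approximation* if

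$$f(E)^\diamond\subseteq f(X)^\diamond\subseteq r\,f(E)^\diamond .$$

In other words, each feasible value is dominated up to the factor $r$ by a value in $f(E)$. We fix $\rho>1$ and denote by $P$ the least size of a $\rho$-approximation.

A scalarization method learns about (VP) only through *calls*. In a call it chooses a nondecreasing upper semicontinuous function $g:\mathbb R^n\to\mathbb R\cup\{-\infty\}$. It receives one optimal solution $x$ of

$$\max\ g\circ f(x)\quad\text{subject to } x\in X,$$

together with $f(x)$. Its output must consist of solutions it has received, so a $\rho$-approximation costs at least $P$ calls. We ask how close to $P$ a method can come without knowing the problem in advance.

Gourion and Luc [8] approximate $f(X)^\diamond$ from outside by free disposal polyhedra. Their stopping rule with tolerance $\epsilon$ yields a $(1-\epsilon)^{-1}$-approximation. They prove convergence, and they report that the number of scalar problems grows quickly with the number of objectives. Their analysis uses scalarizing functions with nonconvex level sets, while their algorithm calls the solver only on the concave functions $h_\alpha(y)=\min_i y_i/\alpha_i$. The present paper starts from this difference.

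The general bounds in the literature are exponential in $n$. Grid methods [16,10] make a number of calls that grows like $M^{n-1}$ or $M^n$ for $M$ levels per objective. Small approximations were studied in [20,5]. For $n=2$, $O(P)$ calls suffice [5]. For general $n$, sets of size $O(nP\log P)$ with slightly relaxed accuracy are obtained in [5], but they are extracted from a grid approximation. The ratio between the number of calls and the size of the best answer is analysed in [4] for convex biobjective problems. If there are only $N$ efficient values, all can be listed with $N+1$ calls having disjunctive constraints [17], or with $O(N^{\lfloor n/2\rfloor})$ calls on boxes for fixed $n$ [13]; see also [6]. However, $N$ can be arbitrarily large when $P=1$. Adding the worst represented value at each step, as in [14,18], can also take exponentially many calls when $P=1$ (Sect. 5.1). We know of no earlier bound for (VP) that is polynomial in both $P$ and $n$.

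Our aim is to show that the exponential growth comes from the choice of scalarizing functions, and to find out what dependence on $n$ remains. Put $M=\lceil q\log\Theta/\log\rho\rceil$ for an integer $q\ge1$. We prove the following.

1. A $\rho^{1+1/q}$-approximation can be found with $O(Pn\log(M+1))$ expected calls (Theorem 4.1).
2. For every $\gamma>0$ there are $s$ and $C$, depending only on $\gamma$, such that a $\rho^s$-approximation can be found with at most $CP(nM)^\gamma$ expected calls (Theorem 4.4). For small $P$ and $M$ and large $n$, this is fewer calls than there are objectives.
3. For each fixed integer $s\ge 1$, every factor below $\rho^{s+1}$ requires about $Pn^{1/s}$ calls in the worst case, up to logarithmic factors (Theorem 5.2). So the first bound is nearly optimal, and $\gamma$ cannot be zero in the second.
4. With quasiconcave scalarizing functions, the factor $5/4$ can require $2^{\lfloor n/2\rfloor-1}$ calls on problems with $\lfloor n/2\rfloor+1$ feasible points (Proposition 5.1).

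Our methods are randomized, their output is always correct, and they do not need to know $P$. We count calls and make no claim on the time the solver spends on each.

Several tools are borrowed. The proof of Theorem 4.1 combines Clarkson's doubling of weights [3,1], the "learn or cover" argument of Gupta, Kehne and Levin [9], and isolation by hashing [19]. Sampling through an oracle is used in a similar way in [2,7]. Proposition 5.1 adapts a known configuration with many local bounds [12,13], and the instances of Theorem 5.2 resemble pointer chasing [15]. The main new arguments are the bound below $n$ in Sects. 4.2 and 4.3 and the lower bound of Sect. 5.3.

Section 2 reduces (VP) to a covering problem for nested subsets of a grid. Section 3 constructs the random scalarizing functions. Section 4 presents the methods, and Section 5 gives examples and lower bounds.

## 2 Approximation by nested subsets of a grid

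Let $\sigma=\rho^{1/q}$ and $G=\{0,\dots,M\}^n$. For $z\in G$ write $\sigma^z=(\sigma^{z_1},\dots,\sigma^{z_n})$. For each integer $j\ge0$ define

$$D_j=\{z\in G:\ \sigma^z\in\rho^jf(X)^\diamond\}.$$

A *witness* for $z\in D_j$ is a solution $x\in X$ with $\sigma^z\leqq\rho^jf(x)$. We say that a set $Z$ *covers* a set $Y$ if every point of $Y$ has a point of $Z$ above it.

**Proposition 2.1** *The following hold.*

(i) $0\in D_0\subseteq D_1\subseteq\cdots$. *If $z\in D_j$, $z'\in G$ and $z'\leqq z$, then $z'\in D_j$.*

(ii) *Each $D_j$ is covered by a set $O_j\subseteq D_{j+1}$ with $|O_j|\le P$.*

(iii) *If $Z\subseteq D_s$ covers $D_0$, then witnesses for the points of $Z$ form a $\rho^s\sigma$-approximation.*

*Proof* Assertion (i) is immediate. Let $\ell(x)\in G$ have coordinates $\lfloor\log_\sigma f_i(x)\rfloor$, and let $\mathbf 1=(1,\dots,1)$. Then $x$ is a witness for $z\in D_j$ exactly when $z\leqq\ell(x)+jq\mathbf 1$. Moreover, $f(x)\leqq\rho f(x')$ implies $\ell(x)\leqq\ell(x')+q\mathbf 1$. For (ii), let $x'$ range over a smallest $\rho$-approximation and take the vectors $\ell(x')+(j+1)q\mathbf 1$, truncated at $M$.

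For (iii), let $x\in X$ and choose $z\in Z$ above $\ell(x)\in D_0$, with witness $x'$. Then $f(x)\leqq\sigma\cdot\sigma^z\leqq\sigma\rho^sf(x')$. □

The sets $O_j$ are unknown and serve only in the analysis.

A *box* is a set $\Gamma=\{0,\dots,M'\}^d$ with $M',d\ge1$. A set $Y\subseteq\Gamma$ is *accessible* if $Y=\psi^{-1}(D_j)$ for a known index $j$ and a known map $\psi:\Gamma\to G$.

**Lemma 2.2** *Let $Y=\psi^{-1}(D_j)$ be accessible and let $\varphi:\Gamma\to\mathbb R\cup\{-\infty\}$. One call either shows that $\varphi=-\infty$ on $Y$, or gives a maximizer $\zeta$ of $\varphi$ on $Y$ and a witness for $\psi(\zeta)$.*

*Proof* Use the function

$$g(y)=\max\{\varphi(\zeta):\ \zeta\in\Gamma,\ \sigma^{\psi(\zeta)}\leqq\rho^jy\},\qquad\max\emptyset=-\infty .$$

Its upper level sets are finite unions of translates of $\mathbb R^n_+$, so it is nondecreasing and upper semicontinuous. Maximizing $g\circ f$ amounts to solving

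$$\max\ \varphi(\zeta)\quad\text{subject to } x\in X,\ \zeta\in\Gamma,\ \sigma^{\psi(\zeta)}\leqq\rho^jf(x). \tag{1}$$

An optimal $\zeta$ can be recovered from an optimal $f(x)$ without a further call. □

Any solution $x'$ can be replaced by an efficient one that is at least as good, by maximizing $\sum_if_i(x)$ subject to $f(x')\leqq f(x)$. This takes one call. We apply it to each output solution at the end of every method.

## 3 Random scalarizing functions

Let $\Gamma=\{0,\dots,M'\}^d$, and let $Q$ be a power of a prime larger than $M'$. A *hash function* is a map

$$u(\zeta)=1+\big((\eta_0+\eta_1\zeta_1+\dots+\eta_d\zeta_d)\bmod Q\big),$$

where the $\eta_i$ are independent and uniform modulo $Q$. The difference of two distinct points of $\Gamma$ has a coordinate that is invertible modulo $Q$. Hence the values $u(\zeta)$ are pairwise independent and uniform on $\{1,\dots,Q\}$. For weights $w$ we write $w(V)=\sum_{\zeta\in V}w(\zeta)$.

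**Lemma 3.1** *Let $V\subseteq\Gamma$ and $\zeta\in V$.*

(i) *If $w$ is positive and integer valued and $Q\ge2w(V)$, then $\zeta$ is the unique maximizer of $w/u$ on $V$ with probability at least $w(\zeta)/(8w(V))$.*

(ii) *If $u_1,u_2,u_3$ are independent hash functions and $Q\ge2|V|$, then $\zeta$ is a minimizer of $\min(u_1,u_2,u_3)$ on $V$ with probability at most $8/|V|$.*

*Proof* (i) Let $\lambda=\lfloor Q/(2w(V))\rfloor\ge Q/(4w(V))$. The event $u(\zeta)\le\lambda w(\zeta)$ has probability at least $w(\zeta)/(4w(V))$. Given this event, the corresponding event occurs for another point of $V$ with probability at most $\lambda w(V)/Q\le1/2$. When it occurs for no other point, $\zeta$ is the unique maximizer.

(ii) Let $m_i=\min_Vu_i$. For $1\le k\le Q$, the number of points of $V$ with $u_i\le k$ has mean $k|V|/Q$, and its variance is at most its mean. Chebyshev's inequality gives $\Pr(m_i>k)\le Q/(k|V|)$. Therefore

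$$\mathbb E\min(m_2,m_3)\le1+\int_0^\infty\min\Big(1,\frac{Q}{t|V|}\Big)^2dt=1+\frac{2Q}{|V|}\le\frac{5Q}{2|V|}.$$

It follows that $u_1(\zeta)\le\min(m_2,m_3)$ has probability at most $5/(2|V|)$. If $\zeta$ is a minimizer, then this event or one of the two symmetric events occurs. □

Thus one call draws a point from an accessible set, with these probability bounds, however the solver breaks ties. We use such draws to cover one set by points of another.

**Procedure (C).** The input consists of nonempty accessible sets $Y\subseteq Z$ in a box $\Gamma$. Put $W=Y$. For $t=1,2,\dots$, use fresh hash functions with $Q\ge2^t|\Gamma|$ and perform the following steps.

*Step 1.* Draw $y_t\in W$ by minimizing $\min(u_1,u_2,u_3)$ on $W$. If $W$ is empty, stop and output the points $z_1,\dots,z_{t-1}$.

*Step 2.* Draw $z_t\in Z$ by maximizing $w_{t-1}/u$ on $Z$, where

$$w_{t}(z)=2^{|\{\tau\le t\,:\ y_\tau\leqq z\}|}.$$

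*Step 3.* Remove from $W$ every point covered by $z_t$.

The set $W$ is never listed. It is described by the points used for removal, and in Step 1 we give the value $-\infty$ to everything they cover. Each iteration therefore takes two calls, and the final test takes one. The output covers $Y$.

**Lemma 3.2** *Let $\Delta=\max_{z\in Z}|\{t:\ y_t\leqq z\}|$, counted over the whole run. Then*

$$\mathbb E\Delta\le160\log_2|\Gamma|.$$

*This remains true if further points are removed from $W$ between iterations.*

*Proof* Let $\mathcal H(k)=1+\frac12+\dots+\frac1k$, with $\mathcal H(0)=0$. Let $W_t$ be the set $W$ after iteration $t$, and put

$$\Phi_t=\ln w_t(Z)+64\,\mathcal H(|W_t|).$$

We keep $\Phi_t$ constant after the procedure stops.

Condition on the past before iteration $t$, and write $W=W_{t-1}\ne\emptyset$ and $w=w_{t-1}$. Define

$$m(y)=\frac{w(\{z\in Z:\ y\leqq z\})}{w(Z)},\qquad \mu=\frac1{|W|}\sum_{y\in W}m(y).$$

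The first term of $\Phi$ increases by $\ln(1+m(y_t))\le m(y_t)$. By Lemma 3.1(ii), the expected increase is at most $8\mu$. By Lemma 3.1(i), each $y\in W$ is removed with probability at least $m(y)/8$. Removing $k$ points lowers $\mathcal H(|W|)$ by at least $k/|W|$. The second term of $\Phi$ therefore decreases by at least $8\mu$ in expectation. Further removals only decrease it more.

Consequently $\mathbb E\Phi_t\le\Phi_0\le65\ln|\Gamma|+64$. For each $z\in Z$ we have $|\{\tau\le t:y_\tau\leqq z\}|\le\Phi_t/\ln2$. Monotone convergence and $|\Gamma|\ge2$ give the result. □

If $Y$ is covered by $K$ points of $Z$, then each $y_t$ is covered by one of them, and (C) makes at most $K\Delta$ iterations. In particular, it stops almost surely.

## 4 Solving problem (VP)

### 4.1 A bound linear in the number of objectives

**Theorem 4.1** *For every integer $q\ge1$, a $\rho^{1+1/q}$-approximation consisting of efficient solutions can be found with an expected number of calls at most*

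$$480\,P\,n\log_2(M+1)+1 .$$

*Proof* Run (C) with $\Gamma=G$, $Y=D_0$ and $Z=D_1$. By Proposition 2.1(ii) it makes at most $P\Delta$ iterations. By Proposition 2.1(iii), the witnesses for its output form a $\rho\sigma$-approximation. Including the calls that make them efficient, we use at most $3P\Delta+1$ calls. Now apply Lemma 3.2. □

### 4.2 Fewer calls than objectives

In the rest of Sect. 4 we take $q=1$, fix an integer $c\ge1$, and put

$$B=nM,\qquad R=B^{1/c},\qquad e(z,v)=\sum_{i=1}^n\max(z_i-v_i,0).$$

For $z,v\in G$, the number $e(z,v)$ is an integer between $0$ and $B$. Also $\log_2|G|\le B$.

The factor $n$ in Theorem 4.1 is the dimension of the box in which (C) runs. To lower it, we keep a short list $a^1,\dots,a^k\in G$ and consider only the points

$$v_J=\bigvee_{l\in J}a^l,\qquad J\subseteq\{1,\dots,k\},\qquad v_\emptyset=0 .$$

The sets $J$, ordered by inclusion, form the box $\{0,1\}^k$. Each new member of the list is selected from a chain of maximizers, so that it closes a fixed fraction of the gap between some unknown covering point and some $v_J$.

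**Procedure (J).** The input consists of sets $F_0\subseteq F_1\subseteq\dots\subseteq F_{3c}$, chosen among the $D_j$, and a point $b\in F_0$. For $z\in G$ and the current list, define the accessible set

$$\mathcal J_j(z)=\{J:\ z\vee v_J\in F_j\}.$$

Put $j(i)=3c-1-2i$. The list starts with $a^1=b$. Round $k=1,2,\dots$ begins with $z_0=b$ and performs Steps 1 and 2 for $i=0,\dots,c$, followed by Step 3.

*Step 1.* Run (C) with $Y=\mathcal J_{j(i)}(z_i)$ and $Z=\mathcal J_{j(i)+1}(z_i)$. Let $\mathcal L_i$ be its output, and put

$$d_i(z)=\min_{J\in\mathcal L_i}e(z,v_J).$$

*Step 2.* Find a maximizer $z_{i+1}$ of $d_i$ on $\{z\in F_i:\ z_i\leqq z\}$, and put $\delta_i=d_i(z_{i+1})$. If $i=0$ and $\delta_0=0$, stop and output the points $b\vee v_J$, $J\in\mathcal L_0$.

*Step 3.* Choose $i\in\{1,\dots,c\}$ minimizing $\delta_i/\delta_{i-1}$, and put $a^{k+1}=z_i$.

The sets used here are nonempty, because $z_0\in F_0$, while $z_i\in F_{i-1}$ and $i-1\le j(i)$ for $1\le i\le c$. If the procedure stops, its output lies in $F_{3c}$, comes with witnesses, and covers all points of $F_0$ above $b$.

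For $i\ge1$, each member of $\mathcal L_i$ belongs to $\mathcal J_{j(i-1)}(z_{i-1})$ and is therefore contained in a member of $\mathcal L_{i-1}$. Hence $d_i\ge d_{i-1}$ and $\delta_i\ge d_i(z_i)\ge\delta_{i-1}$. At Step 3 we thus have $1\le\delta_0\le\dots\le\delta_c\le B$, and the chosen index satisfies

$$\delta_i\le R\,\delta_{i-1}. \tag{2}$$

For use in Sect. 4.3, we bound the cost in terms of the points that the procedure actually meets. Whenever (C) draws $J$ from a set $\mathcal J_j(z_i)$, record $z_i\vee v_J$ in a set $V_j$. Whenever Step 2 finds $z_{i+1}$, record it in $V_i$. Each call records at most one point, and all points of $V_j$ lie in $F_j$ and are above $b$.

For an integer $K\ge1$, call an integer $T\ge0$ *$K$-admissible* if (J) makes at least $T$ calls and, after $T$ calls, each $V_j$ with $j<3c$ is covered by at most $K$ points of $F_{j+1}$. Let $\tau_K$ be the supremum of the $K$-admissible integers.

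**Lemma 4.2** $\quad\mathbb E\tau_K\le3000\,c^3K^5R^2(1+\ln B)^2.$

*Proof* Fix a run and a $K$-admissible $T$, with covering sets $U_j\subseteq F_{j+1}$ of size at most $K$. For $o'\in G$ let

$$J(o')=\{l:\ a^l\leqq o'\},\qquad v(o')=v_{J(o')}.$$

We have $v(o')\leqq o'$, and $v(o')$ can only increase as the list grows.

We first bound the number of rounds. Consider a round that reaches Step 3 within the first $T$ calls, and let $i$ be its chosen index. Since $z_i\in V_{i-1}$, some $o\in U_{i-1}\subseteq F_i$ is above $z_i$. This point is feasible in the maximization that defines $\delta_i$. So $e(o,v_J)\le\delta_i$ for some $J\in\mathcal L_i$.

The point $z_i\vee v_J$ was recorded in $V_{j(i)+1}$. Choose

$$o'\in U_{j(i)+1}\subseteq F_{j(i)+2}=F_{j(i-1)}$$

above it, and let $v=v(o')$, taken before the list is extended. Then $J\subseteq J(o')$, so $e(o,v)\le\delta_i$.

On the other hand, $z_{i-1}\vee v\leqq o'$, so $J(o')\in\mathcal J_{j(i-1)}(z_{i-1})$. Hence $J(o')$ is contained in a member of $\mathcal L_{i-1}$, and $e(z_i,v)\ge d_{i-1}(z_i)=\delta_{i-1}$. Altogether,

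$$1\le\delta_{i-1}\le e(z_i,v)\le e(o,v)\le\delta_i .$$

Since $z_i\leqq o'$, the new value of $v(o')$ after Step 3 is $v\vee z_i$. Since $z_i\leqq o$, inequality (2) gives

$$e(o,v\vee z_i)=e(o,v)-e(z_i,v)\le(1-1/R)\,e(o,v).$$

Charge the round to the triple $(i,o,o')$. The integer $e(o,v(o'))$ starts at no more than $B$ and never increases. At each charge it is positive and is multiplied by at most $1-1/R$. So a triple is charged at most $1+R\ln B$ times. There are at most $cK^2$ triples. The first $T$ calls therefore belong to rounds whose number is at most

$$\bar k=2cK^2R(1+\ln B).$$

Next we bound the cost of a round. Consider one run of (C), with $Y=\mathcal J_j(z_i)$ and $Z=\mathcal J_{j+1}(z_i)$. If $J$ is drawn from $Y$ within the first $T$ calls, then $z_i\vee v_J\leqq o'$ for some $o'\in U_j$. This implies $J\subseteq J(o')\in Z$. There are thus at most $K\Delta$ such draws, where $\Delta$ is the quantity of Lemma 3.2 for this run. The run and the following Step 2 account for at most $2K\Delta+2$ of the first $T$ calls.

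Hence $\tau_K\le\sum(2K\Delta+2)$, the sum being over all runs of (C) in rounds $k\le\bar k$. This bound no longer involves the sets $U_j$. In round $k$ the box is $\{0,1\}^k$, so the conditional expectation of each $\Delta$ is at most $160\bar k$. We obtain

$$\mathbb E\tau_K\le(c+1)\bar k\,(320K\bar k+2)\le644\,cK\bar k^2,$$

which proves the lemma. □

**Theorem 4.3** *For every integer $c\ge1$, a $\rho^{3c+1}$-approximation consisting of efficient solutions can be found with an expected number of calls at most*

$$6000\,c^3P^5(nM)^{2/c}(1+\ln nM)^2 .$$

*Proof* Run (J) with $F_j=D_j$ and $b=0$. By Proposition 2.1(ii), its total number of calls equals $\tau_P$. Making the output efficient at most doubles this number. Apply Lemma 4.2 and Proposition 2.1(iii). □

### 4.3 Linear dependence on $P$

We now replace $P^5$ by $P$. The idea is to run (J) above a point $b$ with a small budget. If the budget is exhausted, the recorded points are probably hard to cover. We can then move to a higher point above which far fewer of the unknown covering points lie.

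**Theorem 4.4** *For every $\gamma>0$ there are constants $s$ and $C$, depending only on $\gamma$, such that a $\rho^s$-approximation consisting of efficient solutions can be found with an expected number of calls at most*

$$C\,P\,(nM)^\gamma .$$

*One can take $s=2(3c)^c$ with $c=\lceil8/\gamma\rceil$.*

*Proof* Put $\lambda=(640B)^{1/c}$. Choose the least integer $T\ge2$ such that, with $K=\lfloor\lambda\ln T\rfloor+1$, the bound of Lemma 4.2 is at most $T/(4c)$. That bound is $O(B^{7/c}(\ln T)^5(1+\ln B)^2)$, so $T=O(B^{8/c})$. Here and below, implied constants depend only on $c$. Define

$$s_c=1,\qquad s_k=1+3c\,s_{k+1}\quad(0\le k<c).$$

Then $s_0+1\le2(3c)^c$. Let $O=\bigcup_{j<s_0}O_j\subseteq D_{s_0}$, so that $|O|\le s_0P$.

*The test.* Let $V\subseteq F_j$ be a listed set with at most $T$ points. While $V$ is nonempty, use one call to find a point of $F_{j+1}$ that covers as many points of $V$ as possible. If it covers at most $|V|/\lambda$ of them, return a uniformly random point of the current set $V$ and end the test. Otherwise delete the covered points and continue.

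Each deletion multiplies $|V|$ by less than $1-1/\lambda$, so the test takes at most $K$ calls. If it returns no point, the original $V$ is covered by at most $K$ points of $F_{j+1}$. If it returns a point $b'$, then, conditionally on everything before the random choice,

$$\Pr(b'\leqq o)\le1/\lambda\quad\text{for every }o\in F_{j+1}. \tag{3}$$

*An attempt.* Given $b_0\in D_0$, put $m_0=0$. For $k=0,\dots,c-1$, proceed as follows.

1. Run (J) with $b=b_k$ and $F_j=D_{m_k+1+js_{k+1}}$ for at most $T$ calls. If it stops, the attempt succeeds and ends with the output of (J).
2. Otherwise apply the test to $V_0,\dots,V_{3c-1}$ in turn. If none returns a point, the attempt fails.
3. If $V_j$ is the first to return a point, call this point $b_{k+1}$ and put $m_{k+1}=m_k+1+js_{k+1}$.

The attempt also fails if it reaches $b_c$. It takes at most $c(T+3cK)$ calls. By construction,

$$b_k\in D_{m_k},\qquad b_k\leqq b_{k+1},\qquad m_{k+1}+s_{k+1}\le m_k+s_k\le s_0 .$$

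In particular, the output of a successful attempt lies in $D_{s_0}$.

*Probability of success.* A failure in item 2 implies $\tau_K\ge T$ for the current run of (J). By Markov's inequality this has probability at most $1/(4c)$ for each $k$, and at most $1/4$ in total.

Let $\xi_k$ be the number of points of $O\cap D_{m_k+s_k}$ above $b_k$, with $\xi_k=0$ if $b_k$ is not reached. A point counted by $\xi_{k+1}$ is also counted by $\xi_k$. It lies in the set $F_{j+1}=D_{m_{k+1}+s_{k+1}}$ of the test that returned $b_{k+1}$. By (3), $\mathbb E\xi_{k+1}\le\mathbb E\xi_k/\lambda$, and so

$$\mathbb E\xi_c\le\xi_0/(640B).$$

If $b_c$ is reached, some point of $O_{m_c}\subseteq D_{m_c+1}$ is above it, so $\xi_c\ge1$. Therefore an attempt with $\xi_0\le160B$ succeeds with probability at least $1/2$.

*The method.* Run (C) with $Y=D_0$ and $Z=D_{s_0}$. After iteration $t$, make one attempt with $b_0=y_t$. If it succeeds, add its points to the output and remove from $W$ everything they cover. When $W$ is empty, the output covers $D_0$. By Proposition 2.1(iii), its witnesses form a $\rho^{s_0+1}$-approximation.

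*The number of iterations.* An attempt that succeeds at stage $k$ covers every point of $D_{m_k+1}$ above $b_k$. It thus covers some $o\in O_{m_k}$ above $y_t$. No earlier attempt covered $o$, since $y_t$ would then have been removed from $W$. Hence at most $|O|$ attempts succeed. The expected number of iterations with $\xi_0\le160B$ is therefore at most $2|O|$.

The sum of $\xi_0$ over all iterations is at most $|O|\Delta$, where $\Delta$ refers to the outer run of (C). By Lemma 3.2, $\mathbb E\Delta\le160B$. So the expected number of iterations with $\xi_0>160B$ is at most $|O|$.

In all, there are at most $3s_0P$ iterations in expectation. Each takes $O(B^{8/c})$ calls, including those that make its output efficient. Since $8/c\le\gamma$, the theorem follows. □

We add three comments.

(a) *Stopping criterion.* Each method ends with a call proving that no point of $D_0$ is left uncovered. The accuracy is therefore certified, and only the number of calls depends on chance.

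(b) *Explicit form of the calls.* Apart from those that make the output efficient, all calls have the form (1). The maps $\varphi$ and $\psi$ can be evaluated in time polynomial in $n$, $M$ and the number of earlier calls. If (VP) is a mixed-integer linear problem and $\sigma$ is rational, the usual 0–1 encoding of circuits turns (1) into a mixed-integer linear problem. Its size is polynomial in these quantities and in the encoding lengths of (VP) and $\sigma$.

(c) *Logarithmic dependence on $n$.* With $c=\lceil\log_2(2nM)\rceil$, Theorem 4.3 gives the factor $\rho^{O(\log(2nM))}$ with $O(P^5\log^5(2nM))$ expected calls.

## 5 Examples and lower bounds

We say that a randomized method *reaches the factor $r$ in $T$ calls* on a class of problems if it makes at most $T$ calls and returns an $r$-approximation with probability at least $1/2$, for every problem in the class and every rule by which the solver breaks ties. By Markov's inequality, a lower bound on $T$ gives half that bound on the worst-case expected cost of a method that is always correct.

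### 5.1 Adding the worst represented value

For a finite set $A$, the function $H_A$ of [8] is $H_A(y)=\min_{a\in A}\max_iy_i/a_i$. A natural rule is to let $A$ be the set of values found so far and to maximize $H_A\circ f$.

Let $n$ be even, let $\Theta>\rho$, and let $f$ be the identity. Let $X$ consist of the point $(\Theta/\rho)\mathbf 1$ and all vectors in $\{1,\Theta\}^n$ with exactly $n/2$ entries equal to $\Theta$. Then $P=1$. Start the rule at a vector of the second kind. At each step, $H_A$ equals $\Theta$ at every remaining vector of that kind and $\Theta/\rho$ at the first point. The rule therefore lists all $\binom n{n/2}$ vectors before it reaches any factor below $\Theta$.

### 5.2 Quasiconcave scalarizing functions

Weighted sums, the functions $h_\alpha$, augmented Tchebycheff functions and $\epsilon$-constraint scalarizations are all quasiconcave. No combination of them achieves the bounds of Sect. 4.

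**Proposition 5.1** *Let $n\ge2$, $k=\lfloor n/2\rfloor$, $m\ge1$ and $r\le1+1/(4m)$. Suppose that a method uses only quasiconcave scalarizing functions and reaches the factor $r$ in $T$ calls on all problems with $mk+1$ feasible points and values in $[1,2]^n$. Then $T\ge\frac12(m+1)^k$.*

*Proof* Group the first $2k$ coordinates in pairs, and fix any remaining coordinate at $2$. Put $\chi(a)=(1+a/m,\,2-a/m)$. Let $X_0$ consist of the $mk$ points in which one pair equals $\chi(a+\frac12)$, for some $a\in\{0,\dots,m-1\}$, and all other coordinates equal $2$. Call $y$ a *candidate* if its pairs are $\chi(a_1),\dots,\chi(a_k)$ with $a_i\in\{0,\dots,m\}$.

A candidate exceeds each point of $X_0$ by at least $1/(2m)$ in a coordinate where that point is smaller than $2$. So if $X=X_0\cup\{y\}$ and $f$ is the identity, every $r$-approximation contains $y$.

The segment between two distinct candidates contains a point covered by $X_0$. Hence a nondecreasing quasiconcave $g$ satisfies $g(y)>\max_{X_0}g$ for at most one candidate. Let the solver break ties in a fixed order that prefers $X_0$, and fix the random choices of the method. Until $y$ is returned, the run coincides with the run on $X_0$. The method therefore succeeds for at most $T$ of the $(m+1)^k$ candidates. Averaging over its random choices gives the bound. □

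### 5.3 Arbitrary scalarizing functions

**Theorem 5.2** *Let $n\ge3$, $P\ge1$ and $s\ge1$ be integers, and let $r<\rho^{s+1}$. Suppose that a method reaches the factor $r$ in $T$ calls on all finite problems with values in $[1,\rho^{(s+1)P}]^n$ whose smallest $\rho$-approximation has $P$ points. Then*

$$T\ \ge\ \frac{P}{64\,s^2\ln n}\left\lfloor\left(\frac{n-2}{4\lceil3\log_2(nP)\rceil}\right)^{1/s}\right\rfloor .$$

*Proof* Write $d=n-2$, $t=\lceil3\log_2(nP)\rceil$, $R=\lfloor(d/(4t))^{1/s}\rfloor$ and $[N]=\{1,\dots,N\}$. Suppose that $T<PR/(64s^2\ln n)$, so that in particular $T\le nP$.

The problem with the $P$ values $(1,\dots,1,\rho^{(s+1)p},\rho^{(s+1)(P-p)})$, $p\in[P]$, shows that $T\ge P$. Hence $R>64s^2\ln n$. Put

$$N_0=d,\qquad N_j=tR^{s+1-j}\quad(1\le j\le s+1).$$

Then $N_1\le d/4$, and $\sum_{i\ge j}N_i\le2N_j$ for $j\ge1$.

*A random problem.* For $p\in[P]$ and $j\in[s]$, choose independent uniformly random maps $\pi^p_j:[N_j]\to[N_{j-1}]$. Let $\Pi^p_j=\pi^p_1\circ\dots\circ\pi^p_j$, let $\Pi^p_0$ be the identity of $[d]$, and let $B^p_j\subseteq[d]$ be the image of $\Pi^p_j$. These images decrease with $j$.

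The feasible solutions are the tuples

$$x=(p,C_1,\dots,C_{s+1}),\qquad p\in[P],\quad C_j\subseteq B^p_{j-1},\quad|C_j|\le N_j .$$

We call $p$ the *group* of $x$ and $\bigcup_jC_j$ its *support*. A support has at most $d/2$ elements. For $i\in[d]$, put $f_i(x)=\rho^j$, where $j$ is the largest index with $i\in C_j$, and put $f_i(x)=1$ if there is none. Put

$$f_{n-1}(x)=\rho^{(s+1)p},\qquad f_n(x)=\rho^{(s+1)(P-p)}.$$

The tuple $(p,B^p_1,\dots,B^p_s,\emptyset)$ is feasible and dominates its group up to the factor $\rho$. No solution dominates one of another group up to a factor smaller than $\rho^{s+1}$. So the smallest $\rho$-approximation has exactly $P$ points.

Let the solver break ties by a fixed order on all tuples, and fix the random choices of the method. It suffices to show that the method then succeeds with probability less than $1/2$ over the maps $\pi^p_j$.

*What success implies.* Suppose that the output is an $r$-approximation, and fix $p$. For any $i_1,\dots,i_t\in[N_s]$, consider the solution of group $p$ with $C_{s+1}=\{\Pi^p_s(i_1),\dots,\Pi^p_s(i_t)\}$ and all other sets empty. Since $r<\rho^{s+1}$, the support of some returned solution of group $p$ contains $C_{s+1}$.

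There are at most $T$ returned solutions. One of them, with support $U^p$, therefore serves at least a fraction $1/T$ of the tuples $(i_1,\dots,i_t)$. Thus

$$\frac{|(\Pi^p_s)^{-1}(U^p)|}{N_s}\ge T^{-1/t}\ge2^{-1/3}>\frac34 .$$

For any family $(U^p)_{p\in[P]}$ of subsets of $[d]$, define

$$\beta_j=\frac1{PN_j}\sum_{p}|(\Pi^p_j)^{-1}(U^p)| .$$

For the family just found, $\beta_0\le1/2$ and $\beta_s>3/4$. So for some $j\in[s]$,

$$\beta_j-\beta_{j-1}\ge\frac1{4s}. \tag{4}$$

*Counting the possible answers.* Fix $j\in[s]$, and condition on all maps $\pi^p_i$ with $i<j$. The constraints on $C_1,\dots,C_j$ are now fixed. The answer to a call is then determined by the scalarizing function and the entries $(p,C_{j+1},\dots,C_{s+1})$ of that answer. Indeed, it is the first maximizer among the feasible completions of these entries.

The number of choices for these entries is at most $Pn^{2N_{j+1}}\le n^{3N_{j+1}}$. There are thus at most $n^{3N_{j+1}T}$ possible sequences of answers. From each sequence, the supports $U^p$ can be selected in at most $2^T$ ways. Hence $(U^p)_p$ belongs to a collection of at most $n^{4N_{j+1}T}$ families, and this collection is determined by the conditioning.

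For a fixed family, $\beta_j$ is the average of $PN_j$ independent indicator variables and has mean $\beta_{j-1}$. By Hoeffding's inequality [11], an average of $N$ independent indicators exceeds its mean by at least $\theta>0$ with probability at most $e^{-2N\theta^2}$. The probability that (4) holds for some family in the collection is therefore at most

$$\exp\Big(4N_{j+1}T\ln n-\frac{PN_j}{8s^2}\Big)\le\exp\Big(-\frac{PN_j}{16s^2}\Big)\le n^{-4}.$$

Here we used $N_j=RN_{j+1}$, the assumed bound on $T$, and $R>64s^2\ln n$. Since $s\le R\le n$, summing over $j$ bounds the probability of success by $n^{-3}<1/2$. This is a contradiction. □

For $s=1$, this shows that Theorem 4.1 with $q\ge2$ is optimal in the worst case, up to factors logarithmic in $n$, $P$ and $q$. For $P=1$ and fixed $\Theta\ge\rho^{s+1}$, Theorems 4.3 and 5.2 show that the best exponent of $n$ at accuracy $\rho^s$, for an integer $s\ge4$, lies between $1/s$ and $2/\lfloor(s-1)/3\rfloor$.

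## 6 Conclusion

When scalarizing functions with nonconvex level sets are allowed, the number of scalar problems needed to approximate (VP) is governed by the size of the smallest approximation. With an arbitrarily small loss of accuracy, the worst-case number of calls per solution of that approximation is $n$, up to logarithmic factors. If the accuracy factor is raised to a constant power, it falls to an arbitrarily small power of $nM$, but some power of $n$ always remains.

In Theorem 4.4 the exponent $s$ grows like $(1/\gamma)^{O(1/\gamma)}$, whereas Theorem 5.2 only forces growth like $1/\gamma$. We have determined the order $1/\gamma$ only for bounded $P$. Our constants are large, the calls contain additional integer variables, and we have made no numerical tests. It remains to be seen whether simpler random scalarizing functions give similar savings in practice.
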